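# A SHORT PROOF OF THE GUARANTEE FOR CLUSTER FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster-based active clustering improves a partition by merging clusters that appear to represent the same class. The main theorem of *Active Probabilistic Clustering* justifies this step. If two clusters share a dominant class and the smaller of their purities is $t\ge 0.7$, then merging them does not lower the normalized mutual information (NMI), provided that the NMI is at least $2(1.0586-t)$. The original proof relies on Taylor expansions and numerical estimates of infinite series. In this paper, we give a self-contained proof of a few lines. It tracks joint entropy instead of mutual information, so that every class except the dominant one can be discarded. The argument also removes the assumption $t\ge0.7$ and lowers the threshold to $2(1-t)$, which we show is optimal.

## 1 INTRODUCTION

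Active constrained clustering asks an oracle whether selected pairs of samples belong to the same class. Cluster-based methods (e.g., Van Craenendonck et al., 2017) save queries by using one answer to merge two entire clusters. Since clusters contain outliers, such a merge can do harm even when the dominant classes agree. Theorem 1 of *Active Probabilistic Clustering* (APC; Anonymous, n.d.) gives conditions under which the NMI cannot decrease. The same guarantee appears as Theorem 2.5 of Deng et al. (2024).

Earlier work offers two routes to this guarantee, and both bound the mutual information lost in the merge. **(1) Direct expansion** is the route of APC. It tracks the class of every outlier, expands logarithms in Taylor series, and estimates the odd and even terms separately, over twenty numbered equations. The constant $1.0586$ comes from these estimates. **(2) Divergence bounds** express the loss as a Jensen–Shannon divergence and control it by total variation (Lin, 1991; Audenaert, 2014). We have not seen this route applied to the theorem, and it leaves the main inequality to a separate result (see Section 4).

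**Our Contributions.** We *prove the guarantee from the definition of entropy*, with no series, no divergences, and no imported information inequality. The only calculus is the sign of one first derivative. The proof has three ingredients:

- NMI is a decreasing function of the ratio of the joint entropy to the sum of the marginal entropies.
- The entropy lost by uniting two blocks is increasing in their sizes and scales linearly with them.
- The dominant class alone therefore makes the numerator of the ratio fall by at least $t$ times as much as the denominator.

The resulting theorem is stronger than the original (Section 2). We also *show that its threshold cannot be lowered* (Section 3). The main proof does not depend on this second result.

## 2 CLUSTER FUSION

A clustering of $N$ samples is a partition into nonempty blocks. We write $\Omega=\{w_1,\dots,w_k\}$ for the current clustering and $C=\{c_1,\dots,c_K\}$ for the ground truth. Logarithms are natural, and $0\log0=0$.

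**Definition 2.1** (NMI). *The entropy of $\Omega$ is*

$$\mathbb H(\Omega)=-\sum_{w\in\Omega}\frac{|w|}{N}\log\frac{|w|}{N}=\log N-\frac1N\sum_{w\in\Omega}|w|\log|w|.$$

*The joint entropy $\mathbb H(\Omega,C)$ is the entropy of the partition into the cells $w\cap c$, where $w\in\Omega$ and $c\in C$. The mutual information is $\mathbb I(\Omega;C)=\mathbb H(\Omega)+\mathbb H(C)-\mathbb H(\Omega,C)$, and the NMI of $\Omega$ is*

$$n=\frac{2\,\mathbb I(\Omega;C)}{\mathbb H(\Omega)+\mathbb H(C)}=2-\frac{2\,\mathbb H(\Omega,C)}{\mathbb H(\Omega)+\mathbb H(C)}.\tag{1}$$

**Definition 2.2** (Purity). *A dominant class of a cluster $w$ is a class $c$ that maximizes $|w\cap c|$. The corresponding fraction $|w\cap c|/|w|$ is the purity of $w$.*

**Theorem 1** (Sharp Guarantee for Cluster Fusion). *Let $K\ge2$. Suppose that $w_1,w_2\in\Omega$ share the dominant class $c_1$ and have purities $t_1,t_2$, and put $t=\min\{t_1,t_2\}$. Let $n_1$ be the NMI of $\Omega$, and let $n_2$ be the NMI of $\Omega^*=\{w_1\cup w_2,w_3,\dots,w_k\}$. If $n_1\ge2(1-t)$, then $n_2\ge n_1$.*

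Theorem 1 contains the APC theorem in full. That theorem draws the same conclusion from $t_1,t_2\in[0.7,1]$ and $n_1\ge2(1.0586-t)$. These hypotheses give $n_1>2(1-t)\ge0$. They also force $K\ge2$, since a single class gives $n_1=0$.

The complete proof is in Appendix A.1. Its idea is that the hypothesis says $\mathbb H(\Omega,C)/(\mathbb H(\Omega)+\mathbb H(C))\le t$, while the merge reduces the numerator and the denominator in a proportion of at least $t$. The ratio therefore cannot increase.

## 3 OPTIMALITY OF THE THRESHOLD

### 3.1 EXACT NMI GAIN

In this subsection, we record the exact effect of a merge. Define

$$S=\mathbb H(\Omega)+\mathbb H(C),\quad J=\mathbb H(\Omega,C),\quad \Delta h=\mathbb H(\Omega)-\mathbb H(\Omega^*),\quad \Delta j=\mathbb H(\Omega,C)-\mathbb H(\Omega^*,C).$$

Here $\Delta h>0$, and $S-\Delta h\ge\mathbb H(C)>0$ when $K\ge2$. By Eq. (1),

$$n_2-n_1=2\left(\frac JS-\frac{J-\Delta j}{S-\Delta h}\right)=\frac{2\Delta h}{S-\Delta h}\left(\frac{\Delta j}{\Delta h}-\frac JS\right).\tag{2}$$

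A merge is thus harmful exactly when $\Delta j/\Delta h<J/S$. The first ratio depends only on the class counts in the two clusters, whereas the second depends on the whole dataset.

### 3.2 HARMFUL MERGES BELOW THE THRESHOLD

In this subsection, we adjust the two ratios separately to obtain harmful merges arbitrarily close to the threshold.

**Theorem 2** (Optimality). *Let $t_1,t_2\in(1/2,1]$ be rational with $t=\min\{t_1,t_2\}<1$, and let $\varepsilon>0$. There exist $\Omega$ and $C$ in which $w_1,w_2$ share a dominant class, have purities $t_1,t_2$, and satisfy*

$$2(1-t)-\varepsilon<n_1<2(1-t)\qquad\text{and}\qquad n_2<n_1.$$

The proof is in Appendix A.2. In this range, no smaller threshold that depends only on the two purities is valid. In particular, the minimum of the purities cannot be replaced by their average. Table 1 compares the two thresholds.

Table 1: The initial NMI that guarantees $n_2\ge n_1$.

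| Smaller purity $t$ | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| APC | not covered | 0.7172 | 0.5172 | 0.3172 | 0.1172 |
| Theorem 1 | 0.8 | 0.6 | 0.4 | 0.2 | 0 |

## 4 RELATED WORK

**Guarantees for Cluster Fusion.** The question, and the idea of answering it with a purity condition together with an NMI threshold, are due to APC and to Deng et al. (2024). The latter state the theorem with the same constants $0.7$ and $1.0586$. Our comparison of proofs is with Appendix A.1 of APC; we have not examined the appendix of Deng et al., and we know of no later simplification. We retain APC's quantity $\Delta h$ and, like APC, finish by comparing two fractions. Its estimates of the mutual information, Eqs. (7)–(25) there, are replaced by our Eq. (3).

**Entropy under Merging.** The formula for the entropy lost by uniting two blocks is the grouping rule of Shannon (1948). The ratio $S/J$ is the image alignment measure of Studholme et al. (1999), and its relation to NMI in Eq. (1) is standard. Tiffeau-Mayer (2026) uses the monotonicity of joint entropy under refinement, which is $\Delta j\ge0$ in our notation, to analyze a parsimony score. Our proof needs the quantitative form $\Delta j\ge t\,\Delta h$.

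**Divergence Bounds.** This last inequality is a special case of known results, and we do not claim it as new. Let $P_1,P_2$ be the class distributions of the two clusters. The loss of mutual information, $\Delta h-\Delta j$, is a multiple of their weighted Jensen–Shannon divergence (Slonim & Tishby, 1999). Theorem 9 of Audenaert (2014), proved for quantum states, gives

$$\mathrm{KL}\big(P\,\|\,\alpha P+(1-\alpha)Q\big)\le\mathrm{TV}(P,Q)\log(1/\alpha),\qquad 0<\alpha<1.$$

Applying it once for each cluster yields $\Delta h-\Delta j\le\mathrm{TV}(P_1,P_2)\,\Delta h\le(1-t)\Delta h$. The total variation bound for equal weights goes back to Lin (1991). Another standard argument splits off the common part of $P_1$ and $P_2$ as an erasure and invokes the convexity of mutual information in the channel. Our proof needs neither argument, because a single term of $\Delta j$ already gives the bound.

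## 5 CONCLUSION

This paper gives an elementary proof of the guarantee for cluster fusion. Once NMI is written in terms of joint entropy, the outliers contribute with a favorable sign and need no estimate. The purity cutoff $0.7$ and the excess $0.0586$ both disappear, and the remaining threshold $2(1-\min\{t_1,t_2\})$ is optimal.

## A PROOFS

### A.1 PROOF OF THEOREM 1

*Proof of Theorem 1.* By Definition 2.1, uniting two blocks of sizes $a$ and $b$ lowers the entropy of a partition by $f(a,b)/N$, where

$$f(a,b)=(a+b)\log(a+b)-a\log a-b\log b.$$

On $[0,\infty)^2$, the function $f$ is continuous and symmetric, and it vanishes on the axes. Since $\partial f/\partial a=\log(1+b/a)\ge0$ for $a>0$, it is nondecreasing in each argument, and hence nonnegative. Moreover, $f(ta,tb)=tf(a,b)$, because the terms in $\log t$ cancel.

**The Two Entropy Losses.** Let $p=|w_1|$ and $q=|w_2|$. The merge lowers $S=\mathbb H(\Omega)+\mathbb H(C)$ by $\Delta h=f(p,q)/N$. It also unites the cells $w_1\cap c$ and $w_2\cap c$ for each class $c$. Keeping only the term $c=c_1$, we see that it lowers $J=\mathbb H(\Omega,C)$ by

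$$\Delta j=\sum_{c\in C}\frac{f(|w_1\cap c|,|w_2\cap c|)}{N}\ \ge\ \frac{f(t_1p,t_2q)}{N}\ \ge\ \frac{f(tp,tq)}{N}\ =\ t\,\Delta h.\tag{3}$$

**Comparing the Ratios.** By Eq. (1), the hypothesis $n_1\ge2(1-t)$ says that $t\ge J/S$. Hence $\Delta j\ge(J/S)\Delta h$. Since $S-\Delta h\ge\mathbb H(C)>0$,

$$n_2=2-2\,\frac{J-\Delta j}{S-\Delta h}\ \ge\ 2-2\,\frac{J-(J/S)\Delta h}{S-\Delta h}=2-\frac{2J}{S}=n_1.\qquad\square$$

### A.2 PROOF OF THEOREM 2

*Proof of Theorem 2.* By symmetry, assume $t=t_1$. Choose a rational $\rho$ with $t<\rho<\min\{1,t+\varepsilon/2\}$. Since $1/2<\rho<1$, we can write $\rho=d/(d+e)$ with integers $d>e\ge1$.

**The Two Clusters.** Take positive integers $p,q$ such that $t_1p$ and $t_2q$ are integers, and let $|w_1|=p$ and $|w_2|=q$. Class $c_1$ consists of $t_1p$ samples of $w_1$ and $t_2q$ samples of $w_2$, so it dominates both clusters. The rest of $w_1$ forms a second class, and the rest of $w_2$, if nonempty, forms a third. Only $c_1$ meets both clusters. Whatever samples are added outside them, we therefore have

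$$\frac{\Delta j}{\Delta h}=\frac{f(tp,t_2q)}{f(p,q)}.$$

For fixed $a>0$ and $b\to\infty$,

$$f(a,b)=a\log(1+b/a)+b\log(1+a/b)=a\log b+O(1).$$

Thus $\Delta j/\Delta h\to t$ as $q\to\infty$ with $p$ fixed. Fix $p$ and $q$ such that $\Delta j/\Delta h<\rho$.

**The Remaining Samples.** For an integer $m$, add $m^d$ samples, each in a new class of its own, and divide them into $m^e$ new clusters of equal size. Then $N=m^d+p+q$. The original samples contribute a bounded number of terms $(s/N)\log(N/s)$ with $1\le s\le p+q$ to each entropy. These terms tend to zero as $m\to\infty$, so

$$\mathbb H(\Omega)=e\log m+o(1),\qquad\mathbb H(C)=d\log m+o(1),\qquad\mathbb H(\Omega,C)=d\log m+o(1).$$

**Comparing the Ratios.** It follows that $J/S\to\rho$. Hence $n_1\to2(1-\rho)$, which lies strictly between $2(1-t)-\varepsilon$ and $2(1-t)$. For all large $m$, the value $n_1$ lies in this interval and $\Delta j/\Delta h<J/S$. Eq. (2) then gives $n_2<n_1$. $\square$
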